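# Towards Understanding How AdamW Escapes and Selects Minima: Gradient Spikes Turn Decoupled Weight Decay into Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Xie, Lin and Yan argued informally that AdamW generalizes better than $\ell_2$-regularized Adam ($\ell_2$-Adam) because it leaves sharp basins more easily. We prove a strong form of this claim for the discrete algorithms under heavy-tailed noise of finite variance. A large stochastic gradient inflates the second moment and suspends the gradient step, while decoupled decay keeps shrinking the weights. With tail index $\alpha>2$, step size $\eta$ and second-moment memory of order $1/\eta$, AdamW therefore leaves any basin away from the origin in $O(\eta^{-\alpha/2})$ iterations, whereas $\ell_2$-Adam needs $\exp(\Omega(\eta^{-1/2}))$. On the time scale $\eta^{-\alpha/2}$, AdamW converges to a Markov chain on its stable equilibria, and we identify the transition rates exactly. We also prove that if the Polyak–Łojasiewicz (PŁ) condition holds on one star-shaped basin around the origin, then AdamW with small decay reaches near-optimal risk from every initialization. Started in a suboptimal basin, $\ell_2$-Adam fails for every regularization coefficient.

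**Index Terms:** AdamW, decoupled weight decay, heavy-tailed noise, metastability, flat minima.

## 1 Introduction

AdamW [2] applies weight decay outside the adaptive preconditioner, and $\ell_2$-Adam applies it inside. Zhou et al. [1] asked why this change improves generalization. Their formal analysis freezes the preconditioner near one minimum and compares PAC-Bayesian bounds for two Gaussian posteriors. It does not determine which minimum an algorithm selects. In their Appendix C, they suggest that a large second moment strengthens the regularization of AdamW and helps it leave sharp basins, while $\ell_2$-Adam must trade regularization against optimization.

We show that the difference comes from rare fluctuations of the second moment. Let $\beta_2$ be the weight of the newest squared gradient. A gradient of size $\beta_2^{-1/2}$ moves the weights by only $O(\eta/\sqrt{\beta_2})$, but it changes the second moment by order one. Everything that passes through the preconditioner is then damped for about $1/\beta_2$ steps. This merely slows $\ell_2$-Adam down. In AdamW the decay continues at full speed and can pull the weights over a barrier.

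Our contributions are as follows.

1. **Escape.** We bound the escape time of AdamW nonasymptotically, without reference to the shape of the basin (Theorem 1). The bound separates AdamW from $\ell_2$-Adam whenever the noise tail is heavier than exponential (Corollary 1).
2. **Selection.** We derive the exact limiting law of the transitions between minima (Theorem 3). In a solvable model, the lifetime of a minimum is governed by its relative width, and all transitions lead toward the minimum found from the origin (Theorem 4).
3. **Global convergence and risk.** We prove convergence from every initialization under a PŁ condition on a single basin (Theorem 2). On the same problems, no constant $\ell_2$ coefficient gives this guarantee (Theorem 5).

Sections 4 and 5 state the results. Appendix A discusses the technique and Appendix B states the auxiliary lemmas. Appendices C and D prove the main results, and Appendix E proves the lemmas.

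## 2 Related Work

**Convergence and generalization of AdamW.** The convergence theory of [1] uses a geometrically vanishing decay coefficient. Xie and Li [3] characterize the limits of full-batch AdamW, and Li et al. [4] prove stationarity rates for small decay. Decoupling has also been studied through scale invariance [5] and feature learning [6].

**Escape of AdamW.** The closest work is by Wang and Ning [7], who take both moment rates proportional to $\eta$. Under gradient moments of order $2p$ with $1<p\le2$, they prove residence near an equilibrium for $o(\eta^{-p})$ iterations. Their sharpness example has its equilibrium at the origin, where the second moment makes an excursion but the weights stay in their well. Their passage between wells uses bounded noise and takes exponential time. We keep the momentum rate fixed and show that second-moment excursions cause passages between wells in polynomial time.

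**Heavy-tailed escape.** Heavy-tailed SGD escapes through a gradient of size $1/\eta$, which takes about $\eta^{-\alpha}$ iterations and leads to Markov chain limits [8]–[10]. The time scale of AdamW found here is the square root of this. Zhou et al. [11] analyze a Lévy-driven model of Adam but assume a bounded second moment, which excludes the large excursions used here. Yu et al. [12] show that outliers can stall Adam without weight decay. Deliberate resetting and shrinking are known ways to speed up search [13] and to repair warm starts [14]. We show that AdamW performs such operations by itself.

## 3 Notation and Preliminaries

We minimize $F:\mathbb R^d\to\mathbb R$ using stochastic gradients $g_k$. With fresh samples, $F$ is the population risk. Products, quotients and roots of vectors are entrywise, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The symbols $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on $g_0,\dots,g_{k-1}$.

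**Algorithm 1.** Given $x_0$ and $m_{-1}=n_{-1}=0$, iterate
$$
\begin{aligned}
&\hat g_k=g_k+\lambda'x_k,\qquad m_k=(1-\beta_1)m_{k-1}+\beta_1\hat g_k,\qquad n_k=(1-\beta_2)n_{k-1}+\beta_2\hat g_k^2,\\
&v_k=\sqrt{n_k+\delta},\qquad x_{k+1}=(1-\eta\lambda)x_k-\eta\, m_k/v_k .
\end{aligned}
$$

AdamW has $\lambda>0$ and $\lambda'=0$. The method $\ell_2$-Adam has $\lambda=0$ and $\lambda'\ge0$, and it includes Adam. We write $\Phi=F+\frac{\lambda'}2\|\cdot\|^2$.

As in [1], the usual defaults correspond to $\beta_1=0.1$ and $\beta_2=0.001$. Throughout, $\delta>0$, $\eta\lambda\le1$, $\beta_1\le 1$ and $0<\beta_2\le\min(\beta_1,\frac12)$. When $\eta\to0$, the problem and all other hyperparameters except $\beta_2$ stay fixed. Our main regime is $\beta_2=\kappa\eta$, in which the second moment and the weight decay have comparable memories.

**Assumption 1.** $F$ is $L$-smooth, $F_*=\inf F>-\infty$ and $\|\nabla F\|\le G$. Moreover, $\mathbb E_kg_k=\nabla F(x_k)$ and $\mathbb E_k\|g_k\|^2\le G^2$.

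This assumption is in force throughout.

**Definition 1.** A bounded open set $D$ is a *well* of $\Phi$ if, for some level $\ell$, we have $\Phi<\ell$ on $D$, while $\Phi=\ell$ and $\nabla\Phi\ne0$ on $\partial D$. The well is *central* if also $0\in D$ and $\langle x,\nabla\Phi(x)\rangle>0$ on $\partial D$.

For example, a convex well that contains the origin is central.

## 4 Escape and Convergence Analysis

### 4.1 Results on Escape Time

Let $x_I$ denote the restriction of $x$ to a nonempty set $I$ of coordinates.

**Theorem 1.** *Run AdamW. Let $0<r\le R$, let $D\subset\{\|x_I\|_\infty\le R\}$ be a Borel set, and suppose $\eta\le r\sqrt{\beta_1\beta_2}/6$. Put*
$$
K=\Big\lceil\frac{\log(3R/r)}{\eta\lambda}\Big\rceil,\qquad M=\frac{6G}{\lambda r\sqrt{\beta_2}}\,(1-\beta_2)^{-K/2}.
$$
*Suppose that $\mathbb P_k(\min_{i\in I}|g_{k,i}|\ge M)\ge p>0$ whenever $x_k\in D$. If $S$ is the first $k$ with $\|x_{k,I}\|_\infty\le r$, then*
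$$
\mathbb E\,\#\{k<S:\ x_k\in D\}\le 2(K+1/p).
$$
*In particular, if $D$ is disjoint from $\{\|x_I\|_\infty\le r\}$, the mean exit time from $D$ is at most $2(K+1/p)$.*

The proof is in Appendix C.1. The bound has no explicit dependence on $d$, $L$, $\delta$ or the barrier height. If the closure of a well avoids one coordinate hyperplane, spikes in that single coordinate suffice.

**Corollary 1.** *Fix $\lambda>0$ and $\lambda'\ge0$. Let $D\ni x_0$ be a well of $\Phi$ whose closure avoids $\{x_I=0\}$. Suppose that $\mathbb P_k(\min_{i\in I}|g_{k,i}|\ge t)\ge p(t)$ whenever $x_k\in D$. Let $T_{\rm W}$ and $T_{\ell_2}$ be the exit times from $D$ of AdamW with coefficient $\lambda$ and of $\ell_2$-Adam with coefficient $\lambda'$. As $\eta\to0$, the following hold.*

*(a) Let $\beta_2=\kappa\eta$. Then $\log\mathbb ET_{\ell_2}=\Omega(\eta^{-1/2})$. If $p(t)=\Omega(t^{-\alpha})$ with $\alpha>2$, then $\mathbb ET_{\rm W}=O(\eta^{-\alpha/2})$. If only $\log(1/p(t))=o(t)$, then $\log\mathbb ET_{\rm W}=o(\eta^{-1/2})$.*

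*(b) Let $p(t)=\Omega(t^{-\alpha})$. There are $c,C>0$ such that, for every sufficiently small fixed $\beta_2$,*
$$
\limsup\eta\log\mathbb ET_{\rm W}\le C\beta_2<c\sqrt{\beta_2}\le\liminf\eta\log\mathbb ET_{\ell_2}.
$$

The proof is in Appendix C.2. The separation holds for every $\lambda>0$, however small. The last condition in (a) covers log-normal and stretched-exponential tails, for which all moments are finite.

### 4.2 Results on Global Convergence

**Assumption 2.** There is $\alpha>2$ such that, for every $R$, some $c_R>0$ satisfies $\mathbb P_k(\min_i|g_{k,i}|\ge t)\ge c_Rt^{-\alpha}$ for all $t\ge1$ whenever $\|x_k\|\le R$.

Additive multivariate Student noise with $\alpha$ degrees of freedom is an example.

We run $N$ iterations and output $\hat x=x_{\hat k}$, where $\hat k$ is uniform on $\{0,\dots,N-1\}$ and independent of the run. We take limits with
$$
\eta\to0,\qquad\beta_2=\kappa\eta,\qquad N\eta^{\alpha/2}\to\infty,\qquad\sqrt\eta\,\log N\to0.\tag{1}
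$$

**Theorem 2.** *Suppose Assumption 2 holds and $F$ has a central well $W$. Let $R_W=\sup_W\|x\|$. For every $x_0$ and every $\lambda>0$, AdamW under (1) satisfies*
$$
\mathbb P(\hat x\in W)\to1,\qquad\limsup\mathbb E\|\nabla F(\hat x)\|\le\lambda R_W\sqrt{G^2+\delta}.
$$
*If also $\|\nabla F\|^2\ge2\mu(F-F_*)$ on $W$ for some $\mu>0$, then for every $\epsilon>0$,*
$$
\limsup\mathbb P\big(F(\hat x)-F_*\ge\epsilon\big)\le\lambda R_W\sqrt{\frac{G^2+\delta}{2\mu\epsilon}} .
$$

The proof is in Appendix C.3. A global PŁ condition excludes suboptimal local minima. Here $F$ may have any number of them outside $W$, and $x_0$ may lie in any one of them.

## 5 Generalization Analysis

### 5.1 Results on the Hypothesis Posterior

To compute the law of the iterate across different minima, we specify the tail of the noise.

**Assumption 3.** We have $g_k=\nabla F(x_k)+\sigma(x_k)\zeta_k$, where $\sigma:\mathbb R^d\to\mathbb R^{d\times d'}$ is bounded and Lipschitz. The $\zeta_k$ are i.i.d. with mean zero and covariance $\Sigma$. There are $\alpha>2$ and a nonzero measure $\nu$ on $\mathbb R^{d'}\setminus\{0\}$, finite away from $0$, such that
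$$
t^\alpha\,\mathbb P(\zeta_k/t\in A)\to\nu(A)\qquad(t\to\infty)
$$
for every Borel set $A$ bounded away from $0$ with $\nu(\partial A)=0$.

It follows that $\nu(tA)=t^{-\alpha}\nu(A)$, so spheres around $0$ are $\nu$-null.

Let $s(x)=\nabla F(x)^2+\operatorname{diag}(\sigma(x)\Sigma\sigma(x)^\top)$ be the second moment of the gradient. With $\beta_2=\kappa\eta$, the mean flow of AdamW on $\mathbb R^d\times[0,\infty)^d$ is
$$
\dot x=-\frac{\nabla F(x)}{\sqrt{n+\delta}}-\lambda x,\qquad\dot n=\kappa\,(s(x)-n).\tag{2}
$$
Let $y^j=(x^j,n^j)$, $1\le j\le J$, be distinct asymptotically stable equilibria of (2), with domains of attraction $B_j$. At $y^j$, a spike $\zeta_k=z/\sqrt\eta$ produces in the limit the state
$$
\Gamma_j(z)=\big(x^j,\ n^j+\kappa(\sigma(x^j)z)^2\big).
$$

**Assumption 4.** For every $j$ and $\nu$-almost every $z$, the state $\Gamma_j(z)$ lies in $B_1\cup\dots\cup B_J$.

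**Theorem 3.** *Suppose Assumptions 3 and 4 hold, $\beta_2=\kappa\eta$ and $(x_0,0)\in B_{j_0}$. Let $X$ be the continuous-time Markov chain started at $j_0$ with the finite rates*
$$
q_{jj'}=\nu\{z:\ \Gamma_j(z)\in B_{j'}\},\qquad j'\ne j.
$$
*As $\eta\to0$, the AdamW process $(x_{\lfloor t\eta^{-\alpha/2}\rfloor})_{t>0}$ converges in finite-dimensional distributions to $(x^{X(t)})_{t>0}$.*

The proof is in Appendix D.1. In particular, the exponent $\alpha/2$ in Corollary 1 cannot be improved. In the limit the spike does not move the weights at all, and the whole transition happens during the relaxation that follows.

**Corollary 2.** *Suppose in addition that $\{\|x\|\le r\}\times[0,\infty)^d\subset B_1$ for some $r>0$. Suppose also that, for each $j$, the vector $\sigma(x^j)z$ has no zero entry on a set of positive $\nu$-measure. Then $X$ has a unique stationary law $\pi$, and for every $j_0$,*
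$$
\lim_{t\to\infty}\lim_{\eta\to0}\operatorname{Law}\big(x_{\lfloor t\eta^{-\alpha/2}\rfloor}\big)=\sum_j\pi_j\,\delta_{x^j}.
$$

The proof is in Appendix D.2. The Gaussian posterior of [1] models fluctuations around one minimum. The law $\pi$ gives the weights of the different minima.

### 5.2 Results on Flat Minima

We now solve the one-dimensional case in which $s(x)$ is constant. This is the analogue of the constant preconditioner in [1]. It arises, for example, from $\sigma=\sqrt{s-F'^2}$ with $s>\sup F'^2$ and $\Sigma=1$. Put
$$
\bar v=\sqrt{s+\delta},\qquad\Psi(x)=F(x)+\tfrac{\lambda\bar v}2x^2,\qquad\psi(x)=-\frac{F'(x)}{\lambda x}.
$$
Thus $\Psi$ is the dynamically regularized loss of [1] at the equilibrium preconditioner.

**Theorem 4.** *Suppose Assumption 3 holds with $d=d'=1$, $\sigma>0$, constant $s$ and $\nu\{|z|>1\}=c_\zeta$. Suppose $F\in C^2$, $F'(0)\ne0$ and all critical points of $\Psi$ are nondegenerate. Let $x^1,\dots,x^J$ be the local minima of $\Psi$, where $x^1$ is the one reached by gradient flow from $0$. Then Assumption 4 holds with $y^j=(x^j,s)$, and the following are true.*

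*(a) Every jump of $X$ goes toward $x^1$ and does not pass it. State $1$ is absorbing and is reached almost surely.*

*(b) For $j\ne1$, let $b_j$ be the neighboring local maximum of $\Psi$ between $x^j$ and $0$. The mean holding time at $j$ is $c_\zeta^{-1}\big(w_j/(\kappa\sigma(x^j)^2)\big)^{\alpha/2}$, where*
$$
\max_u\,\big(\psi(u)^2-\bar v^2\big)\Big(\frac{x^j}{u}\Big)^{\kappa/\lambda}\le w_j\le e^2\Big(\frac{x^j}{b_j}\Big)^{\kappa/\lambda}\max_u\psi(u)^2,\tag{3}
$$
*and $u$ ranges between $b_j$ and $x^j$. In particular, as $\kappa\to\infty$, the logarithm of the mean holding time is*
$$
\frac{\alpha\kappa}{2\lambda}\log\frac{x^j}{b_j}+o(\kappa).
$$

The proof is in Appendix D.3. The leading exponent depends on the basin only through its relative width $|x^j-b_j|/|x^j|$. The steepness of the wall enters (3) only polynomially. In this sense AdamW leaves narrow minima first, however deep they are.

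### 5.3 Comparison with $\ell_2$-Regularized Adam

**Theorem 5.** *Suppose $F(0)>F_*$ and $x_0$ lies in a well $D$ of $F$ with $\inf_DF>F_*$. There is $\epsilon_0>0$ such that, for every $\lambda'\ge0$, $\ell_2$-Adam under (1) satisfies*
$$
\mathbb P\big(F(\hat x)-F_*\ge\epsilon_0\big)\to1.
$$

The proof is in Appendix D.4. A small $\lambda'$ leaves the iterates trapped, and a large $\lambda'$ biases every stationary point. This makes the trade-off described in [1] precise.

On every problem satisfying both Theorem 5 and the PŁ case of Theorem 2, AdamW with small $\lambda$ attains arbitrarily small excess risk with probability arbitrarily close to one. With the same initialization and number of samples, $\ell_2$-Adam keeps excess risk at least $\epsilon_0$.

## 6 Conclusion

Decoupled decay turns gradient spikes into partial restarts, and these determine which minima AdamW selects on polynomial time scales.

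The results have the following limits. The mechanism needs heavy tails, and clipping at a fixed level removes it as $\eta\to0$. It need not help: by Theorem 4, AdamW abandons even a global minimum other than $x^1$. Constants outside Theorem 1 may depend on $d$ and $\delta$. Assumption 4 is a hypothesis in general dimension, although Theorems 1, 2 and 5 do not use it. Finally, the comparison concerns constant $\lambda'$ and $\beta_2\ge\kappa\eta$.

## Appendix A: Discussion of the Proof Technique

Several tools are borrowed. The separation of large jumps from the remaining noise follows [8], [10]. Finite-time tracking of a mean flow is standard [15] and is applied to AdamW in [7]. The momentum-corrected iterate below appears in analyses such as [16].

Two points need additional work. First, the rare jump occurs in $n_k$, so the transition rates are defined through the flow on the joint space $(x,n)$. The spike also leaves a momentum of size $\eta^{-1/2}$, which the tracking estimate must tolerate. Second, confinement must hold with no upper bound on $n_k$. We obtain it by multiplying an exponential Lyapunov function by a linear function of $n_k$.

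## Appendix B: Auxiliary Lemmas

Below, $c$ and $C$ denote positive constants that do not depend on $\eta$, $\beta_2$, $k$ or $N$.

**Lemma 1.** *(a) Algorithm 1 satisfies $m_k^2\le(\beta_1/\beta_2)n_k$. (b) AdamW satisfies $\mathbb E\|n_k\|_1\le G^2$ and $\mathbb E\|x_k\|\le\|x_0\|+G/(\lambda\sqrt\delta)$.*

The next two lemmas apply to both algorithms. Fix $\kappa>0$, assume $\beta_2\ge\kappa\eta$, and define
$$
h=\frac\eta{\sqrt{\beta_2}},\qquad\gamma=\frac{1-\beta_1}{\beta_1},\qquad\tilde x_k=x_k-\gamma\eta\frac{m_{k-1}}{v_{k-1}},
$$
$$
Y_k=\Phi(\tilde x_{k+1})-\Phi(\tilde x_k),\qquad A_k=\Big\langle\nabla\Phi(x_k),\frac{\nabla\Phi(x_k)}{v_{k-1}}+\lambda x_k\Big\rangle .
$$

**Lemma 2.** *Let $D$ be bounded.*

*(a) Always $\|\tilde x_k-x_k\|\le Ch$. On $\{x_k\in D\}$,*
$$
\|x_{k+1}-x_k\|+|Y_k|\le Ch,\qquad\mathbb E_kY_k^2\le C\eta^2,\qquad\mathbb E_kY_k\le-\eta A_k+C\eta\sqrt{\beta_2}.
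$$

*(b) Let $\chi_k=\mathbf 1\{S\le k<T\}$ for random times $S$ and $T$. Suppose $\chi_k$ is determined by $g_0,\dots,g_{k-1}$, and $x_k\in D$ whenever $\chi_k=1$. Then*
$$
\mathbb E[\chi_{\hat k}A_{\hat k}]\le\frac C{\eta N}+C\sqrt{\beta_2}.
$$

**Lemma 3.** *Let $D$ be a well of $\Phi$, assumed central if $\lambda>0$, and let $D_0\subset D$ be compact. If $\beta_2$ is small enough, then on $\{x_k\in D_0\}$,*
$$
\mathbb P_k\big(x_{k+l}\notin D\text{ for some }l\le N\big)\le C(N+1)(1+\|n_{k-1}\|_1)\,e^{-c\sqrt{\beta_2}/\eta}.
$$

The last two lemmas concern AdamW under Assumption 3 with $\beta_2=\kappa\eta$. Write $y_k=(x_k,n_{k-1})$, and let $\varphi_t$ be the flow of (2). Call a noise sequence *$(H,\epsilon)$-regular at $k$* if
$$
\max_{l\le H/\eta}\Big(\Big\|\eta\sum_{i=k}^{k+l-1}\zeta_i\Big\|+\Big\|\eta\sum_{i=k}^{k+l-1}(\zeta_i\zeta_i^\top-\Sigma)\Big\|\Big)\le\epsilon .
$$

**Lemma 4.** *Fix $H>0$ and a compact set of states. If $y_k$ lies in this set, the noise is $(H,\epsilon)$-regular at $k$, and $\epsilon+\sqrt\eta\le1$, then*
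$$
\max_{l\le H/\eta}\|y_{k+l}-\varphi_{\eta l}(y_k)\|\le C(\epsilon+\sqrt\eta)^{1/2}.
$$

**Lemma 5.** *Fix $H,\epsilon,a>0$. Let $\zeta'_k$ be i.i.d. with the law of $\zeta_0$ conditioned on $\|\zeta_0\|\le a/\sqrt\eta$. The probability that $\zeta'$ is not $(H,\epsilon)$-regular at a given $k$ tends to zero as $\eta\to0$. It is $o(\eta^{\alpha/2})$ if $a$ is small enough.*

Lemmas 1 to 5 are proved in Appendices E.1 to E.5.

## Appendix C: Proofs of the Results in Section 4

### C.1 Proof of Theorem 1

**Step 1. One spike resets the weights.** Let $\tau$ be a stopping time at which $x_\tau\in D$ and $\min_{i\in I}|g_{\tau,i}|\ge M$. Condition on $g_0,\dots,g_\tau$. Write
$$
m_{\tau+l}=(1-\beta_1)^lm_\tau+m'_l,\qquad m'_l=\beta_1\sum_{i=1}^l(1-\beta_1)^{l-i}g_{\tau+i},
$$
so that $\mathbb E\|m_l'\|\le G$.

We have $v_{\tau+l}\ge(1-\beta_2)^{l/2}\sqrt{n_\tau}$. By Lemma 1(a) and $\beta_2\le\beta_1$, this gives
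$$
(1-\beta_1)^l\,|m_\tau|/v_{\tau+l}\le\sqrt{\beta_1/\beta_2}\,(1-\beta_1)^{l/2}.
$$
Since $n_{\tau,i}\ge\beta_2M^2$ for $i\in I$, it also gives $v_{\tau+l,i}\ge6G/(\lambda r)$ for $i\in I$ and $l\le K$. Unrolling the update yields
$$
\|x_{\tau+K,I}\|_\infty\le(1-\eta\lambda)^KR+\eta\sqrt{\frac{\beta_1}{\beta_2}}\sum_{l\ge0}(1-\beta_1)^{l/2}+Z\overset{①}{\le}\frac{2r}3+Z,
$$
where
$$
Z=\frac{\lambda r}{6G}\,\eta\sum_{l<K}(1-\eta\lambda)^{K-1-l}\|m'_l\| .
$$
In ① we use the definition of $K$, the bound $2/\beta_1$ on the series, and the condition on $\eta$. Since $\mathbb EZ\le r/6$, Markov's inequality gives $S\le\tau+K$ with conditional probability at least $1/2$.

**Step 2. Repeated trials.** The first trial starts at time $0$. A trial waits for the next time $\tau$ as in Step 1, and lasts forever if there is none. The next trial starts at $\tau+K$, unless $S\le\tau+K$.

Each visit to $D$ produces a spike with conditional probability at least $p$. Hence a trial contains at most $K+1/p$ visits to $D$ in conditional expectation. It is followed by another trial with conditional probability at most $1/2$. Summing over trials proves the first claim.

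If $D$ avoids the target set, every index before the exit from $D$ is one of the counted visits. This proves the second claim. ∎

### C.2 Proof of Corollary 1

Choose $r$ and $R$ with $r<\|x_I\|_\infty\le R$ on $D$. The step size condition of Theorem 1 holds for small $\eta$.

If $\beta_2=\kappa\eta$, then $(1-\beta_2)^{-K/2}\to(3R/r)^{\kappa/(2\lambda)}$. Thus $M=\Theta(\eta^{-1/2})$ and $K=O(1/\eta)$. If $\beta_2$ is fixed, then $\log M\le\beta_2K+O(1)$. In both cases Theorem 1 gives the stated bounds on $T_{\rm W}$.

For $\ell_2$-Adam, apply Lemma 3 at $k=0$ with the largest $N$ for which its bound is at most $1/2$. This gives $\mathbb ET_{\ell_2}\ge C^{-1}e^{c\sqrt{\beta_2}/\eta}$. For (b), use the lemma with $\kappa=1$. ∎

### C.3 Proof of Theorem 2

Choose $r>0$ with $D_0=\{\|x\|_\infty\le r\}\subset W$. Let $S$ be the first entrance time into $D_0$, and let $T$ be the first later exit time from $W$. Put $\chi_k=\mathbf 1\{S\le k<T\}$.

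**Step 1. Entering $W$.** Fix $R\ge r$. Apply Theorem 1 with all coordinates and $D=\{\|x\|\le R\}$. By Assumption 2 and Lemma 1(b),
$$
\mathbb P(\hat k<S)\le\mathbb P(\|\hat x\|>R)+\frac{2(K+1/p)}N\le\frac{\|x_0\|+G/(\lambda\sqrt\delta)}R+\frac{O(\eta^{-\alpha/2})}N .
$$
Letting $\eta\to0$ and then $R\to\infty$ shows that $\mathbb P(\hat k<S)\to0$.

**Step 2. Staying in $W$.** Sum Lemma 3 over the possible values of $S$ and use Lemma 1(b). This gives
$$
\mathbb P(T\le N)\le C(N+1)^2e^{-c/\sqrt\eta}\to0 .
$$
Hence $\mathbb P(\chi_{\hat k}=1)\to1$, which proves the first claim.

**Step 3. Convergence inside $W$.** Let $V_k=\|v_{k-1}\|_\infty$, so that $\mathbb EV_k\le V:=\sqrt{G^2+\delta}$. When $\chi_k=1$, Young's inequality in each coordinate gives
$$
A_k\ge\frac{\|\nabla F(x_k)\|^2}{2V_k}-\frac{\lambda^2R_W^2V_k}2 .
$$
Therefore
$$
\big(\mathbb E[\chi_{\hat k}\|\nabla F(\hat x)\|]\big)^2\overset{①}{\le}V\,\mathbb E\Big[\chi_{\hat k}\frac{\|\nabla F(\hat x)\|^2}{V_{\hat k}}\Big]\overset{②}{\le}\lambda^2R_W^2V^2+o(1).
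$$
Here ① is the Cauchy–Schwarz inequality, and ② uses Lemma 2(b) and $\eta N\to\infty$. Since $\|\nabla F\|\le G$, Step 2 allows us to remove $\chi_{\hat k}$. This proves the second claim.

Under the PŁ condition, a point of $W$ with $F-F_*\ge\epsilon$ has $\|\nabla F\|\ge\sqrt{2\mu\epsilon}$. Markov's inequality gives the last claim. ∎

## Appendix D: Proofs of the Results in Section 5

### D.1 Proof of Theorem 3

We use two standard facts about asymptotically stable equilibria. Each $B_j$ is open in the state space, and $\varphi_t\to y^j$ uniformly on compact subsets of $B_j$. In particular, $\Gamma_j(z)\in B_j$ for small $z$, so the rates are finite.

For $a>0$, call $k$ a *spike time* if $\|\zeta_k\|>a/\sqrt\eta$. We construct the noise by first drawing the spike times and spike values. At all other times we use an independent sequence $\zeta'$ as in Lemma 5, which is defined for every $k$. Fix finitely many observation times in $(0,t_*)$.

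**Step 1. No transition occurs without a spike.** Choose $\rho>0$ such that, for every $j$, the closed ball $O_j$ of radius $\rho$ around $y^j$ lies in $B_j$. Choose $H$ such that $\varphi_t(O_j)$ lies within $\rho/2$ of $y^j$ for all $t\ge H/2$. Let $C_j\subset B_j$ be a compact neighborhood of $\bigcup_{t\le H}\varphi_t(O_j)$.

By Lemma 4, there is $\epsilon>0$ with the following property for small $\eta$. A run that starts in $O_j$ with $(H,\epsilon)$-regular noise stays in $C_j$ for $\lfloor H/\eta\rfloor$ steps and ends in $O_j$.

Fix $a$ so small that the second conclusion of Lemma 5 holds and $\Gamma_j(z)\in B_j$ whenever $\|z\|\le a$. By a union bound, with probability tending to one, $\zeta'$ is $(H,\epsilon)$-regular at every $k\le t_*\eta^{-\alpha/2}$. The state $y_k$ depends only on the noise before time $k$. On this event, therefore, a run that enters $O_j$ stays in $C_j$ up to and including the next spike time, within the horizon.

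**Step 2. The spikes become a Poisson process.** Let $\tau_1<\tau_2<\cdots$ be the spike times. Their gaps are geometric with parameter $(1+o(1))\,\eta^{\alpha/2}\nu\{\|z\|>a\}$. By Assumption 3, the pairs $(\eta^{\alpha/2}\tau_i,\sqrt\eta\,\zeta_{\tau_i})$ converge jointly in law to the points $(t_i,z_i)$ of a Poisson process with intensity $dt\otimes\nu|_{\{\|z\|>a\}}$.

Along any sequence $\eta\to0$, Skorokhod's representation makes this convergence almost sure. Almost surely, the $t_i$ are positive, distinct, and different from the observation times and from $t_*$. By Assumption 4, every $\Gamma_j(z_i)$ almost surely lies in $B_1\cup\dots\cup B_J$. We condition on such a realization of the spikes, which does not change the law of $\zeta'$.

**Step 3. Relaxation between spikes.** Consider indices $k<k'\le t_*\eta^{-\alpha/2}$ with $\eta(k'-k)\to\infty$ and no spike in $[k,k')$. We claim that if $y_k\to y\in B_j$ in probability, then $y_{k'}\to y^j$ in probability.

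The flow from $y$ enters the interior of $O_j$ in finite time. By Lemmas 4 and 5, the run enters $O_j$ within $O(1/\eta)$ steps with probability tending to one. Step 1 then keeps it in $C_j$.

Now apply Lemmas 4 and 5 to the last $\lfloor H'/\eta\rfloor$ steps before $k'$. They show that the distance from $y_{k'}$ to $\varphi_{H'}(C_j)$ tends to zero in probability. Letting $H'\to\infty$ proves the claim.

**Step 4. The effect of a spike.** Suppose $y_{\tau_i}\to y^j$ in probability. Then $\sqrt\eta\,g_{\tau_i}\to\sigma(x^j)z_i$, and so
$$
n_{\tau_i}=(1-\kappa\eta)n_{\tau_i-1}+\kappa\eta\, g_{\tau_i}^2\to n^j+\kappa(\sigma(x^j)z_i)^2 .
$$
Lemma 1(a) gives $x_{\tau_i+1}-x_{\tau_i}\to0$. Hence $y_{\tau_i+1}\to\Gamma_j(z_i)$ in probability.

Starting from $y_0\in B_{j_0}$, alternate Steps 3 and 4 over the finitely many spikes before $t_*$. At each observation time $t$, the state converges to $y^{X(t)}$, where $X$ moves at time $t_i$ from $j$ to the index $j'$ with $\Gamma_j(z_i)\in B_{j'}$. This is the Poisson construction of the chain with rates $q_{jj'}$. Bounded convergence removes the conditioning. ∎

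### D.2 Proof of Corollary 2

By homogeneity of $\nu$, the set $\{z:\min_i|(\sigma(x^j)z)_i|\ge M\}$ has positive measure for every $M>0$. For $z$ in this set, the flow from $\Gamma_j(z)$ has $n(t)\ge\kappa M^2e^{-\kappa t}$ in every coordinate. Therefore
$$
\|x(t)\|\le e^{-\lambda t}\|x^j\|+\frac{Ge^{\kappa t/2}}{\lambda\sqrt\kappa\,M}.
$$
Choosing first $t$ and then $M$ large makes this at most $r$. Thus $q_{j1}>0$ for every $j\ne1$. A finite continuous-time chain with a state reachable from all others converges to a unique stationary law. Theorem 3 completes the argument. ∎

### D.3 Proof of Theorem 4

By reflection, we may assume $F'(0)<0$. The critical points of $\Psi$ are nondegenerate and lie in a bounded set, so there are finitely many. The smallest positive one is $x^1$. Each $(x^j,s)$ is asymptotically stable, because the Jacobian of (2) there is triangular with diagonal entries $-\Psi''(x^j)/\bar v$ and $-\kappa$.

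Put $w=\kappa\sigma(x^j)^2z^2>0$. The flow from $\Gamma_j(z)$ is
$$
\dot x=-\frac{\Psi'(x)+\lambda(v_w(t)-\bar v)x}{v_w(t)},\qquad v_w(t)=\sqrt{\bar v^2+we^{-\kappa t}} .\tag{4}
$$

**Step 1. Direction of motion.** At every critical point of $\Psi$, the field in (4) points strictly toward $0$. At $0$ it points to the right. So the trajectory stays in $(0,x^j]$ if $x^j>0$, and in $[x^j,x^1]$ if $x^j<0$.

At a noncritical point the field eventually has a fixed sign, so that point cannot be crossed infinitely often in both directions. The trajectory therefore converges. By (4), its limit is a critical point, which must lie between $x^j$ and $x^1$.

**Step 2. Monotonicity in $w$.** Change time by $d\tau=dt/v_w$. Then
$$
\frac{dx}{d\tau}=-F'(x)-\lambda v_wx,\qquad\frac{dv_w}{d\tau}=-\frac\kappa2\,(v_w^2-\bar v^2).
$$
At each $\tau$, the value $v_w$ is strictly increasing in $w$. By scalar comparison, a larger $w$ gives a trajectory strictly closer to $0$ for $\tau>0$, as long as it keeps the sign of $x^j$.

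Suppose that $w<w'$ both give convergence to a local maximum $b>0$. The difference $\Delta=x_w-x_{w'}>0$ satisfies
$$
\frac{d\Delta}{d\tau}=-(F''(\xi)+\lambda v_w)\Delta+\lambda(v_{w'}-v_w)x_{w'}
$$
for some $\xi$ between the two trajectories. Since $F''(\xi)+\lambda v_w\to\Psi''(b)<0$, the difference is eventually increasing. This contradicts $\Delta\to0$.

Trajectories that converge to some $b<0$ stay negative, so the mirrored argument applies to them. Thus only finitely many $w$ lead to local maxima. Since $\nu$ has no atoms, Assumption 4 follows.

For $j\neq1$, let $w_j$ be the infimum of the $w$ for which the trajectory crosses $b_j$. It cannot cross back. By monotonicity, the total jump rate from $j$ is
$$
\nu\{\kappa\sigma(x^j)^2z^2>w_j\}=c_\zeta\big(\kappa\sigma(x^j)^2/w_j\big)^{\alpha/2}.
$$

**Step 3. Bounds on $w_j$.** Strictly between $b_j$ and $x^j$, we have $\psi>\bar v$ and
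$$
\frac d{dt}\log|x|=-\lambda+\lambda\frac{\psi(x)}{v_w(t)} .
$$
A crossing trajectory therefore first reaches $u$ at a time $t\ge\lambda^{-1}\log(x^j/u)$. At that time $v_w(t)\ge\psi(u)$. These two inequalities give the lower bound in (3).

Let $\bar\psi=\max_u\psi(u)$, and suppose $w>e^2\bar\psi^2(x^j/b_j)^{\kappa/\lambda}$. Put $t'=\kappa^{-1}\log(w/\bar\psi^2)$. If the trajectory has not crossed $b_j$ by time $t'$, then $v_w(t)\ge\sqrt w\,e^{-\kappa t/2}$ gives
$$
\log\frac{x(t')}{x^j}\le-\lambda t'+\frac{2\lambda}\kappa<\log\frac{b_j}{x^j},
$$
which is a contradiction. This proves the upper bound.

Every state other than $1$ thus has a positive jump rate, and Step 1 gives (a). Letting $\kappa\to\infty$ and then $u\to b_j$ in (3) gives the last claim of (b). ∎

### D.4 Proof of Theorem 5

**Step 1. Small coefficients.** Let $\ell$ be the level of $D$, and let $R=\sup_D\|x\|$. By compactness, there are levels $F(x_0)<\ell'<\ell''<\ell$ and $c_1>0$ such that $\|\nabla F\|\ge c_1$ on $\{x\in\bar D:F\ge\ell'\}$. Choose $\lambda_0>0$ with $\lambda_0R^2/2\le\ell''-\ell'$ and $\lambda_0R<c_1$.

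For $\lambda'\le\lambda_0$, the set $\{x\in D:\Phi<\ell''\}$ contains $x_0$. On its boundary, $\Phi=\ell''$ and $F\ge\ell'$, so $\nabla\Phi\ne0$ there. It is therefore a well of $\Phi$. Lemma 3 gives $\mathbb P(\hat x\in D)\to1$, so any $\epsilon_0\le\inf_DF-F_*$ works in this case.

**Step 2. Large coefficients.** Let $\lambda'>\lambda_0$. Then $\Phi$ is coercive, and its critical points satisfy $\|x\|\le G/\lambda'$. Hence a sufficiently high open sublevel set of $\Phi$ is a well containing $x_0$. Let $T$ be its exit time, and put $\chi_k=\mathbf 1\{k<T\}$. Lemma 3 gives $\mathbb P(T\le N)\to0$.

With $V_k=\|v_{k-1}\|_\infty$, we have $A_k\ge\|\nabla\Phi(x_k)\|^2/V_k$. Also $\mathbb E[\chi_kV_k]\le C$, by (6) in Appendix E.3. Lemma 2(b) and the Cauchy–Schwarz inequality then show that $\nabla\Phi(\hat x)\to0$ in probability.

Suppose $F(x)-F_*<\epsilon_0$. Smoothness gives $\|\nabla F(x)\|\le\sqrt{2L\epsilon_0}$, and the gradient bound gives $\|x\|\ge(F(0)-F_*-\epsilon_0)/G$. Thus
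$$
\|\nabla\Phi(x)\|\ge\lambda_0\,\frac{F(0)-F_*-\epsilon_0}G-\sqrt{2L\epsilon_0}.
$$
For small $\epsilon_0$, chosen independently of $\lambda'$, the right side is positive. Hence $\mathbb P(F(\hat x)-F_*<\epsilon_0)\to0$. ∎

## Appendix E: Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma 1

By convexity, induction and $\beta_2\le\beta_1$,
$$
m_k^2\le(1-\beta_1)m_{k-1}^2+\beta_1\hat g_k^2\le\frac{\beta_1}{\beta_2}\big((1-\beta_2)n_{k-1}+\beta_2\hat g_k^2\big).
$$
This is (a). For (b), the moment recursions give $\mathbb E\|n_k\|_1\le G^2$ and $\mathbb E\|m_k\|\le G$. It remains to iterate
$$
\mathbb E\|x_{k+1}\|\le(1-\eta\lambda)\,\mathbb E\|x_k\|+\eta G/\sqrt\delta .\qquad∎
$$

### E.2 Proof of Lemma 2

Note that $\eta\le h\le\sqrt{\beta_2}/\kappa$. Lemma 1(a) gives $\eta\|m_k/v_k\|\le Ch$, and hence $\|\tilde x_k-x_k\|\le Ch$.

Now let $x_k\in D$, so that $\mathbb E_k\|\hat g_k\|^2\le C$. Put $\Delta_k=\tilde x_{k+1}-\tilde x_k$. The same bound gives $\|x_{k+1}-x_k\|+\|\Delta_k\|\le Ch$, and therefore $|Y_k|\le C\|\Delta_k\|\le Ch$.

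Since $\gamma m_{k-1}=m_k/\beta_1-\hat g_k$, we have the identity
$$
\Delta_k=-\eta\Big(\frac{\hat g_k}{v_{k-1}}+\lambda x_k\Big)-\eta e_k,\qquad e_k=\frac{m_k}{\beta_1v_k}\Big(1-\frac{v_k}{v_{k-1}}\Big).\tag{5}
$$
Entrywise,
$$
\Big|1-\frac{v_k}{v_{k-1}}\Big|\le\frac{|v_k^2-v_{k-1}^2|}{v_{k-1}^2}\le\beta_2\Big(1+\frac{\hat g_k^2}\delta\Big).
$$
With Lemma 1(a), this gives $\mathbb E_k\|e_k\|\le C\sqrt{\beta_2}$.

Take the inner product of (5) with $\Delta_k$. Young's inequality and $\|\Delta_k\|\le Ch$ yield
$$
\|\Delta_k\|^2\le\eta^2\|\hat g_k/v_{k-1}+\lambda x_k\|^2+Ch\eta\|e_k\| .
$$
Thus $\mathbb E_k\|\Delta_k\|^2\le C\eta^2$, which gives the bound on $\mathbb E_kY_k^2$. By (5), we also have $\|\mathbb E_k\Delta_k\|\le C\eta$. Finally,
$$
\mathbb E_kY_k\overset{①}{\le}\langle\nabla\Phi(x_k),\mathbb E_k\Delta_k\rangle+Ch\eta+C\eta^2\overset{②}{\le}-\eta A_k+C\eta\sqrt{\beta_2}.
$$
Here ① uses smoothness and $\|\tilde x_k-x_k\|\le Ch$, and ② uses (5). This proves (a).

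For (b), the sum $\sum_{k<N}\chi_kY_k$ telescopes to a difference of two values of $\Phi$ on a fixed bounded set. Multiply the last display by $\chi_k$, sum over $k<N$, take expectations and divide by $\eta N$. ∎

### E.3 Proof of Lemma 3

Condition on the past and relabel the starting time as $0$, so that $n_{-1}$ is now arbitrary. Let $T$ be the exit time from $D$. Let $\hat G^2>0$ bound $\mathbb E_k\|\hat g_k\|^2$ on $\{x_k\in D\}$. The recursion for $n_k$ gives, by induction,
$$
\mathbb E\big[\mathbf 1\{k<T\}\|n_k\|_1\big]\le\|n_{-1}\|_1+\hat G^2 .\tag{6}
$$

Let $\ell$ be the level of $D$. By compactness, there are $\ell'<\ell$ and $c_1>0$ with two properties. First, $\Phi\le\ell'$ on $D_0$. Second, on the shell $\{x\in D:\Phi\ge\ell'\}$ we have $\|\nabla\Phi\|\ge c_1$ and $\lambda\langle x,\nabla\Phi\rangle\ge0$.

**Step 1. A supermartingale on the shell.** Put $\theta=c_0/h$ and
$$
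U_k=e^{\theta\Phi(\tilde x_k)}\big(\hat G^2+\|n_{k-1}\|_1\big).
$$
Note that $\theta\eta=c_0\sqrt{\beta_2}$. Use Lemma 2(a) and the inequality $e^u\le1+u+u^2$ for $|u|\le1$. For a sufficiently small constant $c_0$, on $\{x_k\in D\}$ we obtain
$$
\tfrac12\le e^{\theta Y_k}\le2,\qquad\mathbb E_ke^{\theta Y_k}\le1-c_0\sqrt{\beta_2}\,A_k+\beta_2/4 .
$$
Since $\|n_k\|_1=\|n_{k-1}\|_1+\beta_2(\|\hat g_k\|^2-\|n_{k-1}\|_1)$, it follows that
$$
\frac{\mathbb E_kU_{k+1}}{U_k}\le1-c_0\sqrt{\beta_2}\,A_k+\frac{\beta_2}4+\beta_2\,\frac{2\hat G^2-\|n_{k-1}\|_1/2}{\hat G^2+\|n_{k-1}\|_1}.
$$

Let $x_k$ lie in the shell, so that $A_k\ge0$. If $\|n_{k-1}\|_1\ge9\hat G^2$, the last term is at most $-\beta_2/4$. Otherwise $A_k\ge c_1^2/\sqrt{9\hat G^2+\delta}$, and the right side is at most $1-c\sqrt{\beta_2}+3\beta_2$. For small $\beta_2$, both cases give $\mathbb E_kU_{k+1}\le U_k$.

**Step 2. The exit probability.** If $x_k\in D$ lies outside the shell, Lemma 2(a) gives $U_{k+1}\le Ce^{\theta\ell'}(\hat G^2+\|n_k\|_1)$. The analogous bound holds for $U_0$. Summing the increments and using (6),
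$$
\mathbb EU_{\min(N,T)}\le C(N+1)(1+\|n_{-1}\|_1)\,e^{\theta\ell'} .
$$
If $T\le N$, the segment from $x_{T-1}$ to $x_T$ meets $\partial D$. So $\tilde x_T$ lies within $Ch$ of a point where $\Phi=\ell$, and $U_T\ge ce^{\theta\ell}$. Markov's inequality proves the lemma. ∎

### E.4 Proof of Lemma 4

Put $\omega=(\epsilon+\sqrt\eta)^{1/2}$. All sums below run over $l$ consecutive steps of the window.

**Step 1. Boundedness and slow variation.** Regularity gives $\eta\sum(1+\|\zeta_i\|^2)\le C(\eta l+\epsilon)$. Also $\|g_i\|+\|g_i\|^2\le C(1+\|\zeta_i\|^2)$. Hence $n_i$ is bounded on the window. By Lemma 1(a), $\|m_i\|\le C/\sqrt\eta$ on the window and at $i=k-1$.

The momentum recursion gives
$$
m_i=g_i+\gamma(m_{i-1}-m_i),\qquad\|m_i\|\le\|g_i\|+\gamma(\|m_{i-1}\|-\|m_i\|).
$$
Telescoping these relations yields
$$
\eta\sum m_i=\eta\sum g_i+O(\sqrt\eta),\qquad\eta\sum\|m_i\|\le C(\eta l+\omega^2).\tag{7}
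$$
Consequently $x_i$ is bounded too, and $\|y_{i+l}-y_i\|\le C(\eta l+\omega^2)$.

**Step 2. Comparison with an Euler scheme.** Cut the window into blocks of $\lceil\omega/\eta\rceil$ steps, where the last block may be shorter. Within a block the state varies by $O(\omega)$. Freeze $x$, $n$, $\nabla F$, $\sigma$ and $1/v$ at their values at the start of the block. This changes the increment of $y$ over the block by at most
$$
C\omega\,\eta\sum\big(1+\|\zeta_i\|^2+\|m_i\|\big)=O(\omega^2).
$$
By (7) and regularity, the increment over a block of length $l$ starting at $i$ is therefore $\eta l\,f(y_i)+O(\omega^2)$, where $f$ is the vector field of (2).

The field $f$ is Lipschitz on bounded subsets of the state space. There are $O(1/\omega)$ blocks, each of duration $O(\omega)$. The discrete Gronwall inequality gives an error $O(\omega)$ at the block endpoints, and Step 1 extends this to all indices. ∎

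### E.5 Proof of Lemma 5

We use the following consequence of Freedman's inequality [17]. If $Z_i$ are independent and centered, with $|Z_i|\le b$ and total variance at most $V$, then
$$
\mathbb P\Big(\max_l\Big|\sum_{i\le l}Z_i\Big|\ge t\Big)\le2\Big(\frac{eV}{bt}\Big)^{t/b}.
$$

Fix $\alpha'\in(2,\min(\alpha,4))$, so that $\mathbb E\|\zeta_0\|^{\alpha'}<\infty$. For small $\eta$, every entry of $\eta\zeta_i'$ and of $\eta\zeta'_i\zeta_i'^\top$ is at most $a^2$ in absolute value. Its second moment is at most
$$
C\eta^2\big(1+(a/\sqrt\eta)^{4-\alpha'}\big)=O(\eta^{\alpha'/2}).
$$
After centering, we may therefore take $b=2a^2$ and $V=O(\eta^{\alpha'/2-1})$.

Since $\mathbb E\zeta'_i\to0$ and $\mathbb E\zeta_i'\zeta_i'^\top\to\Sigma$, the means contribute at most $\epsilon/2$ to the regularity condition for small $\eta$. Apply the inequality to each of the $d'+d'^2$ entries with $t=\epsilon/(2(d'+d'^2))$. The probability that regularity fails is
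$$
O\big(\eta^{(\alpha'/2-1)t/(2a^2)}\big).
$$
The exponent is positive for every $a$, and it exceeds $\alpha/2$ when $a$ is small. ∎
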